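# Feature Kernel Distillation from Chance-Level Teachers

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing theory explains Feature Kernel Distillation (FKD) as a way to give a student the attributes that its teachers have learnt. We prove that it can also produce attributes that no teacher has learnt. We study Gaussian multi-index classification in dimension $d$, using two-layer networks with a degree-$\ell$ Gegenbauer activation. The teachers have zero-initialised heads and make one pass of SGD, with a very small learning rate, over the same $\tilde O(d^{\ell/2})$ labelled examples. For $\ell\ge2$, every teacher classifies at chance, as do their ensemble and every kernel machine built from their averaged feature kernel on these examples. Nevertheless, suppose that the ensemble is polynomially large and that the labels have a degree-$\ell$ Hermite component. Then gradient descent on the FKD loss over synthetic inputs moves every neuron of a constant-width student into the hidden subspace. Hence SGD and FKD learn the parity of $\ell$ unknown orthogonal halfspaces from $\tilde O(d^{\ell/2})$ labels. Repeating the procedure with augmented labels recovers the hidden subspace of every fixed Gaussian multi-index classification model. The number of labels matches the low-degree lower bound up to logarithmic factors.

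## 1 Introduction & Background

Knowledge Distillation (KD) is usually understood as transfer: a teacher Neural Network (NN) has learnt something, and a student acquires it by imitation. In vanilla KD (Hinton et al., 2015) the student imitates predictions. He & Ozay (2022) propose imitating the *feature kernel* $k(x,x')=\langle h(x),h(x')\rangle$ of the last-layer features $h$. Given $E$ independently initialised teachers with kernels $k_1,\dots,k_E$, they penalise the squared difference between the student's kernel and

$$k_{\mathcal T}=\frac1E\sum_{e=1}^E k_e. \tag{1}$$

Building on Allen-Zhu & Li (2020), they show that on multi-view data the student ends with the union of the attributes that it and its teachers learn separately. Vanilla KD has the same guarantee. This leaves two questions open. Does the kernel give the student a kind of training signal that predictions do not? And can FKD help when a task is so hard that the union is empty?

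Gaussian multi-index models are a natural test. For example, let the label be the sign of $\prod_{i\le \ell}\langle v_i,x\rangle$ for unknown orthonormal $v_i$, with $\ell\ge3$. On targets of this degree, rotation-invariant kernel methods need about $d^{\ell}$ examples. Standard analyses of online SGD need about $d^{\ell-1}$ (Ben Arous et al., 2021; Abbe et al., 2023). The threshold for low-degree algorithms, conjectured to hold for all efficient noise-tolerant ones, is $d^{\ell/2}$. It is attained by a purpose-built spectral estimator (Damian et al., 2025). Gradient methods are known to reach this threshold for single-index models. However, they rely on partial traces of a Hermite tensor, and for parity these traces vanish.

**Our contributions.** We answer both questions positively in the setting of Section 3. That setting has Gaussian inputs, a Gegenbauer activation, and a polynomially large ensemble of teachers that move very little.

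- With $\tilde O(d^{\ell/2})$ labels and $\ell\ge2$, the teachers, their ensemble and their kernel machines are at chance (Theorem 1).
- If the labels have a degree-$\ell$ component, FKD from these same teachers brings every student neuron into the hidden subspace (Theorem 2).
- For parity, the student then reaches any fixed test error (Theorem 3).
- For any fixed model with generative leap $L$, repeated rounds with augmented labels recover the whole subspace from $\tilde O(d^{\max(L,2)/2})$ labels (Theorem 4).

To our knowledge, gradient training of two-layer NNs has not previously been shown to reach this rate for general multi-index models, or for parity with $\ell\ge3$.

## 2 Motivation for Distilling Chance-Level Teachers

Consider a neuron with input weight $w$ and output weight $a$, where $a$ starts at zero. Let $Y_t$ be the centred one-hot label of example $t$, and let $\sigma_t(w)$ be the neuron's activation on that example. After one pass of SGD with a small learning rate $\eta$,

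$$a\approx\eta\sum_t Y_t\,\sigma_t(w^0),\qquad w-w^0\approx\eta^2\sum_{s<t}\langle Y_s,Y_t\rangle\,\sigma_s(w^0)\nabla\sigma_t(w^0). \tag{2}$$

The predictions are governed by the first expression, which is linear in the labels. The feature kernel depends only on the second, which is quadratic in the labels. For one neuron, the second expression is almost entirely noise. Averaging kernels over $w^0$ removes most of that noise.

> **Intuition: why the kernel is easier to learn from.** Let $T$ be the order-$\ell$ Hermite tensor of the labels, and write $T[u^j]$ for its contraction with $j$ copies of $u$. A student neuron $u$ that fits labels or logits climbs $T[u^\ell]$, which is flat to order $\ell$ near a random start. A neuron that fits the averaged kernel climbs a function containing $\|T[u]\|^2$, which is *quadratic* in $u$ whatever $\ell$ is. Moreover, the second sum in Eq. (2) has no terms with $s=t$, because each example is used once. It is therefore a U-statistic, and it concentrates with only $\tilde O(d^{\ell/2})$ examples.

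## 3 Theoretical Analysis for FKD

**Multi-index data.** Inputs are $x\sim\mathcal N(0,I_d)$ and labels are $y\in[C]$. The law of $y$ given $x$, called the *link*, depends only on $V^\top x$. Here $V\in\mathbb R^{d\times r}$ is unknown and has orthonormal columns $v_1,\dots,v_r$, which play the role of attributes. With $\mathrm{He}_\ell(x)$ the order-$\ell$ Hermite tensor, set

$$T_c=\frac{\mathbb E[\mathbb 1\{y=c\}\,\mathrm{He}_\ell(x)]}{\sqrt{\ell!}},\qquad \Lambda=\sum_{c=1}^C\|T_c\|^2 .$$

Each $T_c$ is supported on the span of $V$, and $\Lambda\le1$ by Bessel's inequality. We fix $\ell,r,C$ and the width $m$, and let $d\to\infty$.

**NN & corresponding feature kernel.** Inputs are normalised to $\bar x=\sqrt d\,x/\|x\|$. Let $p$ be the monic degree-$\ell$ orthogonal (Gegenbauer) polynomial for the law of one coordinate of $\bar x$. The activation is $\sigma=\kappa p$, with the constant $\kappa$ given in App. A. It converges to the normalised Hermite polynomial of degree $\ell$. Teachers and student share the architecture

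$$f(x)=\frac1m\sum_{j=1}^m a_j\,\sigma(\langle w_j,\bar x\rangle),\qquad k(x,x')=\frac1m\sum_{j=1}^m\sigma(\langle w_j,\bar x\rangle)\,\sigma(\langle w_j,\bar x'\rangle),$$

with $a_j\in\mathbb R^C$ and unit vectors $w_j$. We write $u_j$ for the student's input weights, $\nabla$ for the gradient on the unit sphere, and $\mathsf n(w)=w/\|w\|$.

---

**Algorithm 1** Ensemble training followed by FKD.

**Require:** i.i.d. labelled examples $(x_t,y_t)_{t\le n}$. Write $\sigma_t(w)=\sigma(\langle w,\bar x_t\rangle)$.

1. Initialise $E$ teachers with independent uniform $w_j$ and with $a_j=0$.
2. Train each by one pass of SGD on cross-entropy. At step $t$, with residual $\rho_t=e_{y_t}-\mathrm{softmax}f(x_t)$, update simultaneously
$$a_j\leftarrow a_j+\eta\,\rho_t\,\sigma_t(w_j),\qquad w_j\leftarrow\mathsf n\big(w_j+\eta\langle a_j,\rho_t\rangle\nabla\sigma_t(w_j)\big).$$
3. Draw $N$ independent pairs of Gaussian inputs. Let $\mathbb D$ be the mean over these pairs of $(\beta k_{\mathcal S}-k_{\mathcal T})^2$, where $k_{\mathcal S}$ is the student's kernel.
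4. Initialise the $u_j$ independently and uniformly. Repeat $t^*$ times, simultaneously for all $j$,
$$u_j\leftarrow\mathsf n\Big(u_j-\frac{\alpha m}{2\beta\gamma}\nabla_{u_j}\mathbb D\Big).$$

---

With $\bar\ell=\max(\ell,2)$, the hyperparameters are

$$n=2\lceil d^{\bar\ell/2}\log^{c_*}d\rceil,\qquad \eta=\frac{d^{-4\ell}}{n},\qquad E=d^{20\ell},\qquad N=d^{25\ell},$$

$$\beta=\frac1E,\qquad \gamma=\frac{\eta^2}{2}\binom n2d^{1-2\ell},\qquad t^*=\lceil\log^{3/2}d\rceil .$$

The constants $c_*$ (large) and $\alpha$ (small) depend only on $\ell$. The choice $\beta=1/E$ amounts to matching the kernel of the concatenated teacher features. The running time is polynomial in $d$, and the $n$ examples are the only data used.

**Theorem 1** (Teachers and their ensemble are at chance). *Let $\ell\ge2$, and fix a link under which every class has positive probability. With probability $1-o(1)$, all of the following have test accuracy at most $\max_c\mathbb P(y=c)+o(1)$:*

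- *every teacher, with its own head or any other bias-free linear head;*
- *the ensemble $\bar f$ that averages the teachers' logits;*
- *every kernel machine with logits $\sum_{t\le n}b_t\,k_{\mathcal T}(\cdot,x_t)$, where $b_t\in\mathbb R^C$.*

*Moreover, on the same event, there is a scalar $s_0>0$ such that every network $g$ of the above architecture satisfies*

$$s_0\,\mathbb E_x\langle\bar f(x),g(x)\rangle=\frac1n\sum_t\langle Y_t,g(x_t)\rangle+O(d^{-\ell})\|g\|_{L^2},\qquad Y_t=e_{y_t}-\tfrac1C\mathbf 1. \tag{3}$$

The third item covers every $\ell_2$-regularised linear probe on the concatenated teacher features. So a student that copied $k_{\mathcal T}$ perfectly and fitted such a probe would also fail. Eq. (3) says that matching the ensemble's logits in squared error gives the student back the empirical label correlation it already had.

**Theorem 2** (FKD finds the hidden subspace). *Let $\ell\ge1$ and $\lambda>0$. Uniformly over $V$ and over links with $\Lambda\ge\lambda$, with probability $1-o(1)$, every student neuron returned by Algorithm 1 satisfies $\|V^\top u_j\|\ge1-o(1)$.*

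*Proof outline for Theorem 2.* Up to negligible terms, each student neuron performs gradient ascent on

$$\Phi(u)=\mathbb E_{x,x'}\big[\sigma(\langle u,\bar x\rangle)\,k_{\mathcal T}(x,x')\,\sigma(\langle u,\bar x'\rangle)\big].$$

The main step, proved in App. B, identifies this function on the whole sphere.

**Proposition 1** (The FKD landscape). *Let*

$$F(u)=\sum_{j=1}^{\ell}c_j\sum_{c=1}^C\|T_c[u^j]\|^2,\qquad c_j=2j\,(2j)!\binom{\ell}{j}^4\big((\ell-j)!\big)^2 .$$

*Uniformly over $V$ and over links, with probability $1-o(1)$ there is a number $\Phi_0$ such that*

$$\sup_{\|u\|=1}\big|\gamma^{-1}(\Phi(u)-\Phi_0)-F(u)\big|\le\epsilon_d:=\log^{-4}d .$$

The error $\epsilon_d$ is far larger than the gradient of $F$ at a random start, which has order $d^{-1/2}$. App. C deals with this by symmetry. The gradient of the error is an odd Lipschitz field, so its component along $V$ is typically smaller by a further factor of $d^{-1/2}$.

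## 4 FKD as a Learning Algorithm

**Parity.** Let $r=\ell\ge2$ and $C=2$, and let $y$ record the sign of $\prod_i\langle v_i,x\rangle$. By Theorem 1, the teachers and their ensemble have accuracy at most $\frac12+o(1)$.

**Theorem 3** (FKD learns parity). *Fix $\varepsilon\in(0,1)$ and take $m=\lceil2^\ell\log(2^{\ell+2}/\varepsilon)\rceil$. Run Algorithm 1. Then fit the student's head by norm-constrained logistic regression, using averaged projected SGD on $n'$ fresh examples. For a norm bound and a number $n'$ depending only on $\ell$ and $\varepsilon$, the expected test error is at most $\varepsilon$ for all large $d$.*

**General multi-index models.** In general, some attributes become detectable only once others are known. Let $z=V^\top x$. Say that a link has *leap at most $L$* if, for every subspace $S\subsetneq\mathbb R^r$, there is $1\le\ell\le L$ with

$$\mathbb E\big[\mathrm{He}_\ell(P_{S^\perp}z)\mid y,P_Sz\big]\not\equiv0 .$$

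Here the Hermite tensor is taken in $S^\perp$. When $r$ is minimal, the least such $L$ is the generative leap exponent of Damian et al. (2025); see App. E.2.

We adopt their idea of appending known coordinates to the label. Suppose that orthonormal directions $\hat U\in\mathbb R^{d\times s}$ have been found, starting from $s=0$. One *round* proceeds as follows.

1. Replace the input by its projection onto $\hat U^\perp$. Replace the label by the pair consisting of $y$ and the grid cell containing $\hat U^\top x$. The cells are the dyadic cubes of side $2^{-b}$ in $[-b,b)^s$, together with the complement of that box.
2. For each $\ell\le L$, run Algorithm 1 with $m=1$ on fresh examples.
3. Append to $\hat U$ the student neuron from the run with the largest decrease of $\mathbb D/(2\beta\gamma)$.

**Theorem 4** (Repeated FKD attains the generative leap). *Fix a link with leap at most $L$, and a sufficiently large constant $b$ depending on the link. Then $r$ rounds use $\tilde O(d^{\max(L,2)/2})$ labelled examples and polynomial time, and $\|\hat U\hat U^\top-VV^\top\|\to0$ in probability.*

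Damian et al. (2025) show that order $d^{\max(L,2)/2}$ examples are necessary in the low-degree polynomial framework when $L$ is the generative leap. In that framework, the exponent in Theorem 4 cannot be improved.

## 5 Related Work

**NN Knowledge Distillation.** Eq. (1) and the squared kernel loss are taken from He & Ozay (2022). In their analysis, and in that of Allen-Zhu & Li (2020), each distilled attribute is first learnt by some teacher. Panigrahi et al. (2025) accelerate sparse parity using checkpoints of a teacher that eventually succeeds. Medvedev et al. (2025) prove that random feature students can outperform weak teachers through their predictions. Barak et al. (2022) show that weights can make progress on parity while accuracy stays flat. Our result extracts such progress from a kernel, at a sample size where no teacher succeeds.

**Ensembling & averaging.** Averaging improves gradient methods for tensor PCA and single-index models. It has been applied to gradients of replicas (Biroli et al., 2020), to perturbed weights (Damian et al., 2023; Chen et al., 2025) and to Langevin iterates (Wei et al., 2026). The signal in these methods is a partial trace of the relevant tensor. Ours is the contraction of the tensor with itself, which is nonzero whenever the tensor is.

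**NN feature learning.** The closest work is Damian et al. (2025). They obtain the same sample exponent, without logarithmic factors, from a spectral U-statistic related to tensor unfolding (Montanari & Richard, 2014). The $j=1$ term of our landscape is essentially their statistic. Our contribution is to prove that SGD and kernel averaging compute it, and that gradient descent on the FKD loss extracts it. Joshi et al. (2025) use Gegenbauer polynomials for spherical single-index models, obtaining $d^{\ell-1}$ examples with online SGD and about $d^{\ell/2}$ with unfolding. Zhu et al. (2026) recover the hidden subspace from the gradient outer product of a kernel ridge predictor. Finally, specially programmed networks can make SGD simulate general algorithms (Abbe et al., 2021), whereas our hidden weights are uniformly random.

## 6 Conclusion

An ensemble's feature kernel can teach attributes that none of its members has learnt. In our setting, the reason is that the kernel is quadratic in the labels. This turns a saddle of order $\ell$ into a saddle of order two, and makes SGD followed by FKD as label-efficient as the low-degree bound allows, up to logarithms.

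**Limitations & future work.** The ensemble and transfer set are polynomial in size but far from practical. We have not optimised their exponents or run experiments. The activation is a single harmonic, and the proof does not cover ReLU. We use the plain kernel loss, without the correlation normalisation or the supervised term of He & Ozay's practical algorithm. Eq. (3) shows that logit matching reproduces the label signal, but it is not a running-time lower bound for vanilla KD. The smallest ensemble for which Theorem 2 holds remains open.

## References

- E. Abbe, E. Boix-Adserà, T. Misiakiewicz. SGD learning on neural networks: leap complexity and saddle-to-saddle dynamics. COLT, 2023.
- E. Abbe, P. Kamath, E. Malach, C. Sandon, N. Srebro. On the power of differentiable learning versus PAC and SQ learning. NeurIPS, 2021.
- R. Adamczak. A tail inequality for suprema of unbounded empirical processes with applications to Markov chains. Electron. J. Probab., 2008.
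- Z. Allen-Zhu, Y. Li. Towards understanding ensemble, knowledge distillation and self-distillation in deep learning. arXiv:2012.09816, 2020.
- B. Barak, B. Edelman, S. Goel, S. Kakade, E. Malach, C. Zhang. Hidden progress in deep learning: SGD learns parities near the computational limit. NeurIPS, 2022.
- G. Ben Arous, R. Gheissari, A. Jagannath. Online stochastic gradient descent on non-convex losses from high-dimensional inference. JMLR, 2021.
- G. Biroli, C. Cammarota, F. Ricci-Tersenghi. How to iron out rough landscapes and get optimal performances. J. Phys. A, 2020.
- A. Carbery, J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. Math. Res. Lett., 2001.
- S. Chen, B. Wu, M. Lu, Z. Yang, T. Wang. Can neural networks achieve optimal computational-statistical tradeoff? An analysis on single-index model. ICLR, 2025.
- F. Dai, Y. Xu. *Approximation Theory and Harmonic Analysis on Spheres and Balls*. Springer, 2013.
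- A. Damian, J. D. Lee, J. Bruna. The generative leap: tight sample complexity for efficiently learning Gaussian multi-index models. NeurIPS, 2025.
- A. Damian, E. Nichani, R. Ge, J. D. Lee. Smoothing the landscape boosts the signal for SGD. NeurIPS, 2023.
- B. He, M. Ozay. Feature kernel distillation. ICLR, 2022.
- G. Hinton, O. Vinyals, J. Dean. Distilling the knowledge in a neural network. arXiv:1503.02531, 2015.
- N. Joshi, H. Koubbi, T. Misiakiewicz, N. Srebro. Learning single-index models via harmonic decomposition. NeurIPS, 2025.
- M. Medvedev, K. Lyu, D. Yu, S. Arora, Z. Li, N. Srebro. Weak-to-strong generalization even in random feature networks, provably. ICML, 2025.
- A. Montanari, E. Richard. A statistical model for tensor PCA. NeurIPS, 2014.
- A. Panigrahi, B. Liu, S. Malladi, A. Risteski, S. Goel. Progressive distillation induces an implicit curriculum. ICLR, 2025.
- J. Tropp. The expected norm of a sum of independent random matrices: an elementary approach. High Dimensional Probability VII, 2016.
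- S. Wei, A. Damian, J. D. Lee. Improved high-dimensional estimation with Langevin dynamics and stochastic weight averaging. ICLR, 2026.
- L. Zhu, D. Davis, D. Drusvyatskiy, M. Fazel. Average gradient outer product in kernel regression provably recovers the central subspace for multi-index models. arXiv:2605.15082, 2026.

# Appendix

## A Setup: Harmonic Tensors

Tensor norms are Frobenius norms. Constants in $O(\cdot)$ depend only on the fixed parameters. The notation $\tilde O(\cdot)$ also hides a power of $\log d$ that depends only on $\ell$. We write $\partial$ for the Euclidean gradient and $\Delta$ for the spherical Laplacian.

Let $\Pi$ be the orthogonal projection onto traceless symmetric tensors of order $\ell$. This space has dimension $D=\Theta(d^\ell)$, with $D\le d^\ell$. Since $\|x\|$ and $\bar x$ are independent, a homogeneous polynomial $P$ of degree $2q$ satisfies

$$\mathbb EP(\bar x)=\omega_q\,\mathbb EP(x),\qquad \omega_q=\frac{d^q}{d(d+2)\cdots(d+2q-2)}=1+O(1/d). \tag{4}$$

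In particular, the coefficients of $p$ are within $O(1/d)$ of those of the Hermite polynomial $\mathrm{He}_\ell$. Set

$$\kappa=(\ell!\,\omega_\ell)^{-1/2},\qquad H(x)=\kappa\,\Pi\bar x^{\otimes\ell},\qquad H_t=H(x_t).$$

**Fact A.1 (Isotropy).** For traceless symmetric $S$, Wick's formula gives $\mathbb E\,S[x^\ell]^2=\ell!\|S\|^2$. Hence $\mathbb E\langle H,X\rangle^2=\|\Pi X\|^2\le\|X\|^2$ for every tensor $X$. By rotation invariance, $\|H(x)\|^2=D$.

**Fact A.2 (Zonal harmonics).** For unit $w$, we have $\langle\Pi\bar x^{\otimes\ell},w^{\otimes\ell}\rangle=p(\langle w,\bar x\rangle)$; see Dai & Xu (2013, Ch. 1). Therefore

$$\sigma(\langle w,\bar x\rangle)=H(x)[w^\ell],\qquad \langle\Pi u^{\otimes\ell},\Pi w^{\otimes\ell}\rangle=d^{-\ell/2}p(\sqrt d\langle u,w\rangle).$$

Taking $u=w$ gives $\nu:=\|\Pi w^{\otimes\ell}\|^2=1-O(1/d)$. Thus $\|w^{\otimes\ell}-\Pi w^{\otimes\ell}\|=O(d^{-1/2})$.

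**Fact A.3 (Moments).** For $q\ge2$, independence of $\|x\|$ and $\bar x$ gives $\|S[\bar x^\ell]\|_{L^q}\le\|S[x^\ell]\|_{L^q}$. Gaussian hypercontractivity and Minkowski's inequality then give, for every linear map $\mathcal A$,

$$(\mathbb E\|\mathcal AH\|^q)^{1/q}=O(q^{\ell/2})\,(\mathbb E\|\mathcal AH\|^2)^{1/2}.$$

Taking $q=\log n$ gives $\mathbb E\max_{t\le n}\|\mathcal AH_t\|^2=\tilde O(\mathbb E\|\mathcal AH\|^2)$.

**Fact A.4 (Contractions).** For unit $u$,

$$\|H(x)[u^j]\|=O\big((1+|\langle u,\bar x\rangle|)^j\,d^{(\ell-j)/2}\big).$$

Indeed, by Fact A.2, $H(x)$ is a combination with bounded coefficients of tensor products of copies of $\bar x$ and $I_d$. In each product, a free index contributes at most $\sqrt d$ to the norm. A contracted index contributes at most $1+|\langle u,\bar x\rangle|$.

**Fact A.5 (Signal).** Let $\bar T_c=\mathbb E[Y_{t,c}H_t]$. Then $\|\bar T_c\|\le1$ and $\|\bar T_c-T_c\|=O(d^{-1/2})$.

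The first bound follows from Fact A.1. For the second, let $S$ be traceless and symmetric with norm one. Then

$$\langle S,\mathrm{He}_\ell(x)\rangle/\sqrt{\ell!}=\langle S,H(x)\rangle\,\sqrt{\omega_\ell}\,(\|x\|/\sqrt d)^\ell,$$

which is within $O(d^{-1/2})$ of $\langle S,H(x)\rangle$ in $L^2$. Since $\mathbb EH=0$, this gives $\|\bar T_c-\Pi T_c\|=O(d^{-1/2})$. Also, $T_c$ is a combination of $O(1)$ tensors $v^{\otimes\ell}$ with bounded coefficients, because it is supported on $r$ dimensions. So Fact A.2 gives $\|T_c-\Pi T_c\|=O(d^{-1/2})$.

**Kernels as tensors.** Let $Z(w)=(\Pi w^{\otimes\ell})^{\otimes2}$, and let $\Sigma$ be the average of $Z(w)$ over the $Em$ trained teacher neurons. By Facts A.1 and A.2,

$$k_{\mathcal T}(x,x')=\langle\Sigma,H(x)\otimes H(x')\rangle,\qquad\Phi(u)=\langle Z(u),\Sigma\rangle .$$

On the unit ball, $\|Z\|\le1$, and the first two derivatives of $Z$ are $O(1)$.

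## B Proof of Proposition 1

### B.1 A single trained teacher

**Lemma 1.** *Let $G(w)=\sum_{s<t}\langle Y_s,Y_t\rangle\,\sigma_s(w)\nabla\sigma_t(w)$. For every sample, a teacher neuron started at $w^0$ ends with*

$$a=\eta\sum_tY_t\,\sigma_t(w^0)+O(d^{-13\ell/2}),\qquad w=w^0+\eta^2G(w^0)+O(d^{-10\ell}).$$

*Both $\|w-w^0\|$ and $\eta^2\|G(w^0)\|$ are $O(d^{-7\ell})$.*

*Proof.* Since $\|H_t\|\le d^{\ell/2}$, some $B=\Theta(d^{\ell/2})$ bounds $\sigma_t$, $\nabla\sigma_t$ and their Lipschitz constants. Put $\tau=\eta nB=\Theta(d^{-7\ell/2})$. Then $\eta^2\|G\|\le\tau^2$.

Residuals have norm at most 2, so $\|a\|\le2\tau$ and $\|f(x_t)\|\le2\tau B$ throughout training. Softmax is 1-Lipschitz, so $\|\rho_t-Y_t\|\le2\tau B$. Each step of $w$ has length at most $4\tau^2/n$, so $\|w-w^0\|\le4\tau^2$ throughout.

It follows that, just before step $t$,

$$a=\eta\sum_{s<t}Y_s\,\sigma_s(w^0)+O(\tau^2B).$$

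The step of $w$ at time $t$ is therefore

$$\eta^2\sum_{s<t}\langle Y_s,Y_t\rangle\,\sigma_s(w^0)\nabla\sigma_t(w^0)+O(\tau^3B/n).$$

Normalisation changes a tangent step by at most its squared length. Sum over $t$, and use $\tau^2B=O(d^{-13\ell/2})$ and $\tau^3B=O(d^{-10\ell})$. ∎

### B.2 The ensembled teacher

Let $R_u(w)=\langle Z(u),Z(w)\rangle=d^{-\ell}\,p(\sqrt d\langle u,w\rangle)^2$.

**Lemma 2.** *There are numbers $c_{j,d}=c_j+O(1/d)$, with $c_0=0$, such that for traceless symmetric $S,S'$, unit $u$ and uniform $w$,*

$$\mathbb E_w\big[S[w^\ell]\,\langle\nabla S'[w^\ell],\nabla R_u(w)\rangle\big]=\tfrac12d^{1-2\ell}\sum_{j=0}^\ell c_{j,d}\,\langle S[u^j],S'[u^j]\rangle .$$

*Proof.* The functions $P(w)=S[w^\ell]$ and $P'(w)=S'[w^\ell]$ are eigenfunctions of $\Delta$ with the same eigenvalue. Hence $\mathrm{div}(P\nabla P')=\frac12\Delta(PP')$. Integrating by parts, the left side equals $\frac12\mathbb E[(-\Delta R_u)PP']$.

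Write $\bar w=\sqrt d\,w$ and $\phi=p^2$. The formula for the Laplacian of a zonal function gives $-\Delta R_u=d^{1-\ell}\psi(\langle u,\bar w\rangle)$, where

$$\psi(t)=(1-1/d)\,t\phi'(t)-(1-t^2/d)\,\phi''(t).$$

So the left side equals

$$\tfrac12d^{1-2\ell}\,\mathbb E\big[\psi(\langle u,\bar w\rangle)\,S[\bar w^\ell]\,S'[\bar w^\ell]\big].$$

For a standard Gaussian vector $x$ and an even polynomial $\chi$, Wick's formula gives

$$\mathbb E\big[\chi(\langle u,x\rangle)S[x^\ell]S'[x^\ell]\big]=\sum_{j=0}^\ell\binom\ell j^2(\ell-j)!\;\mathbb E\big[\chi^{(2j)}(\langle u,x\rangle)\big]\,\langle S[u^j],S'[u^j]\rangle .$$

To see this, note that pairings inside $S$ or inside $S'$ vanish by tracelessness. Every other pairing joins $\ell-j$ indices of $S$ to indices of $S'$, for some $j$, and joins the remaining $2j$ indices to copies of $u$.

By Eq. (4), replacing $x$ with $\bar w$ multiplies the contribution of each monomial of $\chi$ by a scalar $1+O(1/d)$. The coefficients of $\psi$ are within $O(1/d)$ of those of $t\phi_\infty'-\phi_\infty''$, where

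$$\phi_\infty=\mathrm{He}_\ell^2=\sum_{j=0}^\ell\binom\ell j^2(\ell-j)!\,\mathrm{He}_{2j}.$$

The operator $\phi\mapsto t\phi'-\phi''$ multiplies $\mathrm{He}_{2j}$ by $2j$. The Gaussian mean of $\mathrm{He}_{2i}^{(2j)}$ is $(2j)!\,\mathbb 1\{i=j\}$. Substituting these gives the stated $c_j$. ∎

### B.3 Concentration over the labelled sample

We use two published inequalities.

**(T)** (Tropp, 2016, Theorem I.) For independent centred $d_1\times d_2$ matrices $X_t$ with sum $X$,

$$\mathbb E\|X\|_{\rm op}\le O(\log(d_1+d_2))\Big(\max\big(\|\mathbb EXX^\top\|_{\rm op},\|\mathbb EX^\top X\|_{\rm op}\big)+\mathbb E\max_t\|X_t\|_{\rm op}^2\Big)^{1/2}.$$

**(A)** (Adamczak, 2008, Theorem 4.) Let $X_t$ be independent centred Euclidean vectors with sum $X$, and let $0<q\le1$. Put $v=\sup_{\|e\|=1}\mathbb E\langle X,e\rangle^2$. Let $M$ be the $\psi_q$ Orlicz norm of $\max_t\|X_t\|$. Then, with $K_q$ depending only on $q$,

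$$\mathbb P\big(\|X\|\ge2\,\mathbb E\|X\|+s\big)\le e^{-s^2/(4v)}+3e^{-(s/(K_qM))^q}\qquad(s\ge0).$$

Fix a class $c$. Write $\xi_t=Y_{t,c}H_t$ and $\bar T=\bar T_c$, and define

$$U_{c,j}(u)=\binom n2^{-1}\sum_{s<t}\langle\xi_s[u^j],\xi_t[u^j]\rangle .$$

**Lemma 3.** *For $1\le j\le\ell$,*

$$\mathbb E\sup_{\|u\|=1}\big|U_{c,j}(u)-\|\bar T[u^j]\|^2\big|=\tilde O\Big(\sqrt{d^{\bar\ell/2}/n}\Big).$$

*Proof.* Split the sample into two halves, and let the means of $\xi_t$ over the halves be $\bar T+\Xi$ and $\bar T+\Xi'$. The statistic $U_{c,j}(u)$ is the average, over all such splits, of $\langle(\bar T+\Xi)[u^j],(\bar T+\Xi')[u^j]\rangle$. By convexity it suffices to treat one split. So we must bound the expected suprema of

$$|\langle\Xi[u^j],\bar T[u^j]\rangle|\qquad\text{and}\qquad|\langle\Xi[u^j],\Xi'[u^j]\rangle|,$$

where $\Xi$ and $\Xi'$ are independent and identically distributed.

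*Case $j\le\ell/2$.* View every tensor as a $d^j\times d^{\ell-j}$ matrix. Then $|\langle\Xi[u^j],S[u^j]\rangle|\le\|\Xi S^\top\|_{\rm op}$ for all unit $u$.

Fix $S$ and a unit vector $e\in\mathbb R^{d^j}$. Applying Fact A.1 to each coordinate gives

$$\mathbb E\|S\xi_t^\top e\|^2\le\|S\|^2\le d^j\|S\|_{\rm op}^2,\qquad \mathbb E\|\xi_tS^\top e\|^2\le d^j\|S\|_{\rm op}^2 .$$

It also gives $\mathbb E\|H_tS^\top\|^2\le d^{2j}\|S\|_{\rm op}^2$. By (T), Fact A.3 and $d^j\le n$,

$$\mathbb E\|\Xi S^\top\|_{\rm op}=\tilde O\Big(\sqrt{d^j/n}+d^j/n\Big)\|S\|_{\rm op}=\tilde O\Big(\sqrt{d^j/n}\Big)\|S\|_{\rm op}. \tag{5}$$

Next, apply (T) to $\Xi'$ itself. Its variance parameter is $O(d^{\ell-j}/n)$ by Fact A.1, and $\|\xi_t\|\le d^{\ell/2}$. Hence

$$\mathbb E\|\Xi'\|_{\rm op}=\tilde O\Big(\sqrt{d^{\ell-j}/n}+d^{\ell/2}/n\Big)=\tilde O\Big(\sqrt{d^{\ell-j}/n}\Big).$$

Taking $S=\bar T$ in Eq. (5) gives $\tilde O(\sqrt{d^{\ell/2}/n})$. Taking $S=\Xi'$, conditionally on $\Xi'$, gives $\tilde O(d^{\ell/2}/n)$. Both are within the claimed bound.

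*Case $j>\ell/2$.* By Cauchy–Schwarz and independence, it suffices to show

$$\mathbb E\sup_{\|u\|=1}\|\Xi[u^j]\|=\tilde O\Big(\sqrt{d^{\bar\ell/2}/n}\Big). \tag{6}$$

For $\ell=1$, this follows from $\mathbb E\|\Xi\|^2\le2d/n$. Otherwise $j\ge2$. Fix $u$, and apply (A) with $q=2/j$ to $X_t=(\xi_t-\bar T)[u^j]$.

Fact A.1 gives $v\le n$ and $\mathbb E\|X\|\le\sqrt{nd^{\ell-j}}$. The variable $\langle u,\bar x\rangle$ is sub-Gaussian, so Fact A.4 gives $M=\tilde O(d^{(\ell-j)/2})$. Thus, with probability at least $1-4e^{-s}$,

$$\|\Xi[u^j]\|=\tilde O\Big(\sqrt{d^{\ell-j}/n}+\sqrt{s/n}+d^{(\ell-j)/2}s^{j/2}/n\Big).$$

Along a great circle, $\Xi[u^j]$ is a trigonometric polynomial of degree at most $j$. By Bernstein's inequality, the supremum of its norm is at most twice the maximum over a geodesic $1/(2j)$-net of the sphere. Such a net can be chosen with $e^{O(d)}$ points. Take a union bound with $s=O(d)+s'$ and integrate over $s'$. This gives

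$$\mathbb E\sup_u\|\Xi[u^j]\|=\tilde O\Big(\sqrt{d^{\ell-j}/n}+\sqrt{d/n}+d^{\ell/2}/n\Big),$$

which implies Eq. (6). ∎

### B.4 Wrapping up the proof of Proposition 1

By Lemma 1 and Taylor's theorem, every trained neuron satisfies

$$Z(w)=Z(w^0)+\eta^2\,\mathrm dZ(w^0)[G(w^0)]+O(d^{-10\ell}).$$

Given the sample, the explicit terms are i.i.d. across the $Em$ neurons and have norm $O(1)$. Their average therefore has expected distance $O(E^{-1/2})=O(d^{-10\ell})$ from its conditional mean.

Pair this mean with $Z(u)$. The term $\mathbb E_wR_u(w)$ does not depend on $u$. Lemma 2 applies to each pair $S=H_s$, $S'=H_t$ in $G$, and its $j=0$ term also does not depend on $u$. Hence

$$\Phi(u)=\Phi_0+\gamma\sum_{j=1}^\ell c_{j,d}\sum_cU_{c,j}(u)+\mathrm{err}(u),\qquad\mathbb E\sup_u|\mathrm{err}(u)|=O(d^{-10\ell}).$$

Now $\gamma=\Theta(d^{1-10\ell})$. By Lemma 3 and Fact A.5, for $c_*$ large enough,

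$$\mathbb E\sup_u\big|\gamma^{-1}(\Phi(u)-\Phi_0)-F(u)\big|=O(\log^{-5}d).$$

Markov's inequality completes the proof. ∎

## C Proof of Theorem 2

### C.1 The student's update

Let $\Sigma_{\mathcal S}=\frac1m\sum_jZ(u_j)$. Let $\hat{\mathcal C}$ be the empirical second moment of $H(x)\otimes H(x')$ over the $N$ pairs. Then

$$\mathbb D=\big\langle\beta\Sigma_{\mathcal S}-\Sigma,\ \hat{\mathcal C}(\beta\Sigma_{\mathcal S}-\Sigma)\big\rangle .$$

We have $\mathbb E\hat{\mathcal C}=I$ and $\mathbb E\|\hat{\mathcal C}-I\|\le D^2/\sqrt N=o(\gamma/d)$. Also $\beta=o(\gamma/d)$. So with probability $1-o(1)$, uniformly in the student's weights,

$$\nabla_{u_j}\mathbb D=-\frac{2\beta}m\big(\nabla\Phi(u_j)+o(\gamma/d)\big). \tag{7}$$

Condition on this event and on the event of Proposition 1. Both are independent of the student's initialisation.

Let $\zeta=\nabla(\Phi/\gamma-F)$. The error in Proposition 1 is an even polynomial of degree at most $2\ell$. Bernstein's inequality on great circles bounds its gradient and Hessian by $O(\epsilon_d)$. Thus $\zeta$ is odd, has norm $O(\epsilon_d)$, and is $O(\epsilon_d)$-Lipschitz.

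From now on, $u_t$ denotes one student neuron after $t$ steps. It satisfies

$$u_{t+1}=\mathsf n\big(u_t+\alpha\nabla F(u_t)+\alpha\zeta(u_t)+\iota_t\big),\qquad\iota_t\perp u_t,\quad\|\iota_t\|\le1/d. \tag{8}$$

The polynomial $F$ depends only on $z=V^\top u$, and we also write it as $F(z)$. Its quadratic part is $z^\top Jz$, where $J\succeq0$ and $\operatorname{tr}J=c_1\Lambda$. Its homogeneous parts are nonnegative, so $\mu(z):=\langle z,\partial F(z)\rangle\ge2F(z)$. Without $\zeta$ and $\iota_t$, the step in Eq. (8) maps $z$ to

$$\Gamma(z)=\frac{(1-\alpha\mu)z+\alpha\,\partial F}{\sqrt{1+\alpha^2(\|\partial F\|^2-\mu^2)}}=Az+O(\|z\|^3),\qquad A=I+2\alpha J. \tag{9}$$

Since $\Lambda\le1$, the derivatives of $F$ on the unit ball are bounded in terms of $\ell$ alone. We take $\alpha$ small enough that $\alpha\mu\le\frac12$ and that this exact step never decreases $F$.

### C.2 Growth of the correlation with the attributes

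Fix an orthonormal basis $\mathcal B$ of the top eigenspace of $J$, and let $z_t=V^\top u_t$.

**Lemma 4.** *Suppose $\Lambda\ge\lambda$. For every $\delta_0>0$ there is a constant $\varkappa>0$ such that, with probability at least $1-\delta_0-o(1)$:*

1. *$\max_{t<t^*}\|z_{t+1}-\Gamma(z_t)\|=o(1)$.*
2. *At some time $t_1=O(\log d)$, for every $e\in\mathcal B$, the number $\langle z_{t_1},e\rangle$ has the sign of $\langle z_0,e\rangle$ and absolute value at least $\varkappa$.*
3. *$F(u_{t^*})\ge\varkappa$.*
4. *If a subspace $\mathcal W$ satisfies $\|T_c[e]\|\le\theta$ for all $c$ and all unit $e\perp\mathcal W$, then $\operatorname{dist}(u_{t^*},\mathcal W)\le\theta/\varkappa+o(1)$.*

*Proof.* **Step 1: the error is small along $V$.** Define an auxiliary trajectory by $\tilde u_0=u_0$ and $\tilde u_{t+1}=\mathsf n(\tilde u_t+\alpha\zeta(\tilde u_t))$. The map $\mathsf n$ is 1-Lipschitz outside the open unit ball, and $\epsilon_dt^*\to0$. So for $t\le t^*$, the map $u_0\mapsto\tilde u_t$ is odd and 2-Lipschitz.

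Each coordinate of $V^\top\zeta(\tilde u_t)$ is therefore an odd, $O(\epsilon_d)$-Lipschitz function of $u_0$. It has mean zero, and the Poincaré inequality on the sphere bounds its variance by $O(\epsilon_d^2/d)$. By Chebyshev's inequality and a union bound, with probability $1-O(t^*/\log^2d)=1-o(1)$,

$$\|V^\top\zeta(\tilde u_t)\|\le\epsilon_d\,d^{-1/2}\log d\qquad\text{for all }t\le t^*.$$

Since $\|\nabla F(u_t)\|=O(\|z_t\|)$, comparing the two recursions gives

$$\|u_t-\tilde u_t\|=O(t^*)\Big(\max_{s\le t}\|z_s\|+1/d\Big).$$

The Lipschitz bound on $\zeta$ now controls $V^\top\zeta(u_t)$. The normalising factors in Eqs. (8) and (9) differ by $O(\epsilon_d)$. Altogether,

$$\|z_{t+1}-\Gamma(z_t)\|\le\delta\Big(d^{-1/2}+\max_{s\le t}\|z_s\|\Big),\qquad\delta=O(\epsilon_dt^*). \tag{10}$$

Note that $\delta t^*=O(1/\log d)$. This proves item 1.

**Step 2: escape from the saddle.** Choose $K\ge1$ so that, with probability at least $1-\delta_0$, we have $\|\sqrt d\,z_0\|\le K$ and $|\langle\sqrt d\,z_0,e\rangle|\ge1/K$ for all $e\in\mathcal B$. Put

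$$\varrho=\|A\|_{\rm op}\ge1+2\alpha c_1\lambda/r,\qquad b_t=K\varrho^t/\sqrt d .$$

Let $t_1$ be the last time with $b_t\le b_*$, for a small constant $b_*$. Then $t_1=O(\log d)$. We claim that for large $d$,

$$\|z_t-A^tz_0\|\le b_t/(2K^2)\qquad(t\le t_1).$$

Suppose this holds for all $s<t$, so that $\|z_s\|\le2b_s$. By Eqs. (9) and (10),

$$\|z_t-A^tz_0\|\le\sum_{s<t}\varrho^{t-1-s}\big(O(b_s^3)+3\delta b_s\big)\le b_t\big(O(b_*^2)+3\delta t^*\big).$$

This is at most $b_t/(2K^2)$ when $b_*$ is small and $d$ is large, which proves the claim. For $e\in\mathcal B$ we have $|\langle A^{t_1}z_0,e\rangle|\ge b_{t_1}/K^2$. Since $b_{t_1}\ge b_*/\varrho$, item 2 follows.

**Step 3: contraction.** By item 2, $F(u_{t_1})\ge z_{t_1}^\top Jz_{t_1}\ge2\varkappa'$ for a constant $\varkappa'>0$. Each later step decreases $F$ by at most $O(\epsilon_d)$. So $F(u_t)\ge\varkappa'$ for $t_1\le t\le t^*$, which gives item 3. In particular, $\mu\ge2\varkappa'$ at these times.

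For a unit vector $e\perp\mathcal W$,

$$\langle e,\partial F(u)\rangle=\sum_{j,c}2j\,c_j\,\big\langle T_c[e][u^{j-1}],\,T_c[u^j]\big\rangle=O(\theta).$$

Let $P$ be the projection onto $\mathcal W^\perp$. The normalising factor in Eq. (8) is at least one, so

$$\|Pu_{t+1}\|\le(1-2\alpha\varkappa')\|Pu_t\|+O(\theta+\epsilon_d).$$

Since $t^*-t_1\to\infty$, item 4 follows for small enough $\varkappa$. ∎

*Proof of Theorem 2.* Apply item 4 to each of the $m$ neurons, with $\mathcal W$ the span of $V$ and $\theta=0$. The number $\delta_0$ is arbitrary, and all estimates are uniform over $V$ and over links with $\Lambda\ge\lambda$. ∎

## D Proof of Theorem 1

Every classifier in the theorem has logits $\langle S_c,H(x)\rangle$ for traceless symmetric tensors $S_c$. Ties are broken in a fixed order. Call $S$ *$\theta$-blind* if $\|S[v_i]\|\le\theta\|S\|$ for all $i\le r$.

**Lemma 5.** *If every difference $S_c-S_{c'}$ is $\theta$-blind, the test accuracy is at most $\max_c\mathbb P(y=c)+O(\theta^{1/(2\ell)})$.*

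*Proof.* Let $x'$ be $x$ with $V^\top x$ resampled independently. Take a nonzero difference $S$, scale it to norm one, and let $P(x)=S[x^\ell]$. Then $P$ has the sign of the corresponding logit difference. The Gaussian Poincaré inequality in the resampled coordinates gives $\mathbb E(P(x)-P(x'))^2=O(\theta^2)$.

For polynomials of degree $\ell$ in Gaussian variables, Carbery & Wright (2001) give $\mathbb P(|P|\le s\|P\|_{L^2})=O(s^{1/\ell})$. Use this with $s=\sqrt\theta$, together with Chebyshev's inequality. It follows that $P(x)$ and $P(x')$ have the same sign except with probability $O(\theta^{1/(2\ell)})$. Hence the predictions at $x$ and $x'$ agree except with probability of that order. The prediction at $x'$ is independent of $y$. ∎

**Single teachers.** With probability $1-o(1)$, all inner products between distinct initial neurons, and between initial neurons and the $v_i$, are at most $d^{-1/2}\log d$ in absolute value. By Lemma 1, training changes them negligibly. Let $S=\sum_{j\le m}b_j\Pi w_j^{\otimes\ell}$. Fact A.2 gives $\|S\|=(1+o(1))\|b\|$ and $\|S[v_i]\|=o(\|b\|)$. So Lemma 5 applies.

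**The span of the sample.** We show that, with probability $1-o(1)$, every $S=\sum_tb_tH_t$ satisfies

$$\|S\|^2\ge\tfrac12D\|b\|^2,\qquad\|S[v_i]\|^2=o(D)\|b\|^2. \tag{11}$$

Let $\mathcal O$ be the off-diagonal part of the Gram matrix of the $H_t$. In $\mathbb E\operatorname{tr}\mathcal O^4$, each cycle on four distinct indices contributes $D$, by isotropy. The other $O(n^3)$ cycles contribute $O(D^2)$ each, by Hölder's inequality and Fact A.3. Now $n$ equals $\sqrt D$ up to logarithmic factors, so the total is $o(D^4)$. This gives the first bound.

For the second bound, consider the Gram matrix of the $H_t[v_i]$. Its diagonal entries are all $\tilde O(d^{\ell-1})$ with probability $1-o(1)$, by Fact A.3. Its off-diagonal part has expected squared Frobenius norm at most $n^2d^{\ell-1}=o(D^2)$, by Fact A.1.

**Kernel machines.** Let $\Sigma_0$ be the average of $Z(w^0)$ over all teacher neurons, viewed as an operator. By isotropy, its mean is $(\nu/D)I$. With probability $1-o(1)$,

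$$\|\Sigma_0-(\nu/D)I\|\le d^{-9\ell}.$$

By Lemma 1, $\|\Sigma-\Sigma_0\|=O(d^{-7\ell})$. Hence $(D/\nu)\Sigma=I+o(1)$ in operator norm. A logit difference of a kernel machine has tensor $\Sigma S$, with $S$ in the span of the $H_t$. By Eq. (11), this tensor is $o(1)$-blind.

**The ensemble.** Let $\hat T_c=\frac1n\sum_tY_{t,c}H_t$. By Lemma 1, the tensor of $\bar f_c$ is

$$S_c=\eta n\,\Sigma_0\hat T_c+O(d^{-13\ell/2}).$$

With $s_0=D/(\nu\eta n)$, this gives $\|s_0S_c-\hat T_c\|=O(d^{-\ell})$. Eq. (3) follows by isotropy.

Every class occurs in the sample with probability $1-o(1)$. In that case, Eq. (11) shows that for $c\ne c'$ the tensor $\hat T_c-\hat T_{c'}$ is $o(1)$-blind and has norm at least $\sqrt{D/2}/n\gg d^{-\ell}$. So $S_c-S_{c'}$ is also $o(1)$-blind, and Lemma 5 applies. ∎

## E Proofs for Section 4

### E.1 Proof of Theorem 3

The parity is odd in each coordinate of $z$. So its only Hermite component of degree $\ell$ is a nonzero multiple of $\prod_iz_i$. Thus $T_1=-T_2$ is a nonzero multiple of the symmetrisation of $v_1\otimes\dots\otimes v_\ell$.

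Put $q_i=z_i^2$. Then $F$ is a positive combination of the elementary symmetric polynomials of $q$ of degrees $1,\dots,\ell$. In particular, $J$ is a multiple of the identity, and we take $\mathcal B$ to be the standard basis.

**Convergence of the neurons.** By Eq. (9), $\Gamma(z)$ is a positive multiple of $(M_iz_i)_{i\le\ell}$, where

$$M_i=1-\alpha\mu+2\alpha\,\partial_{q_i}F\ge\tfrac12 .$$

So $\Gamma$ preserves each open orthant. Since $F$ is symmetric and multilinear in $q$,

$$M_j-M_i=2\alpha\,(q_i-q_j)\,\partial_{q_i}\partial_{q_j}F.$$

The mixed derivative is positive and bounded in terms of $\ell$. For small $\alpha$ and $q_i>q_j$, it follows that

$$\frac{|z_j|}{|z_i|}\le1-\frac{q_i-q_j}2\le\frac{M_i}{M_j}<1 .$$

Thus $\Gamma$ moves the ratio $|z_i/z_j|$ strictly towards 1 without crossing it. Also,

$$1-\|\Gamma(z)\|^2\le(1-\alpha\mu)^2(1-\|z\|^2).$$

On the part of the closed unit ball inside the open orthant with sign vector $\varsigma$, define

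$$\mathcal L(z)=-\log\|z\|+\sum_{i<j}\big|\log|z_i/z_j|\big| .$$

This function is continuous and has compact sublevel sets. It vanishes only at the fixed point $\varsigma/\sqrt\ell$, and $\Gamma$ strictly decreases it everywhere else.

By item 2 of Lemma 4, $z_{t_1}$ lies in the orthant of $z_0$, with $\mathcal L(z_{t_1})\le\mathcal L_0$ for a constant $\mathcal L_0$. Fix $0<\varepsilon'<\mathcal L_0$. On the compact set $\{\varepsilon'/2\le\mathcal L\le\mathcal L_0\}$, the map $\Gamma$ decreases $\mathcal L$ by at least a positive constant. By item 1 and uniform continuity, the error in each step changes $\mathcal L$ by $o(1)$. So $\mathcal L(z_t)$ falls below $\varepsilon'$ within boundedly many steps and stays there.

Since $\delta_0$ and $\varepsilon'$ are arbitrary, each neuron ends within $o(1)$ of $V\varsigma/\sqrt\ell$ with probability $1-o(1)$. Here $\varsigma$ is the sign vector of its initial $z_0$. These sign vectors are independent and uniform across neurons. All $2^\ell$ of them occur, except with probability at most $2^\ell e^{-m/2^\ell}\le\varepsilon/4$.

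**The head.** Summing against $\prod_i\varsigma_i$ annihilates polynomials in $\varsigma$ of degree below $\ell$. Therefore

$$\sum_{\varsigma\in\{\pm1\}^\ell}\Big(\prod_i\varsigma_i\Big)\,\sigma\big(\langle V\varsigma,\bar x\rangle/\sqrt\ell\big)=\kappa\,2^\ell\,\ell!\,\ell^{-\ell/2}\prod_i\langle v_i,\bar x\rangle .$$

The right side has the correct sign almost surely, and $V^\top\bar x$ converges in law to a standard Gaussian. So some fixed multiple of it has logistic risk at most $\varepsilon/8$ for all large $d$.

The map $u\mapsto\sigma(\langle u,\bar x\rangle)$ is $\ell$-Lipschitz into $L^2$. Hence the student has a head of norm at most some $R=R(\ell,\varepsilon)$ with logistic risk at most $\varepsilon/8+o(1)$. The features have bounded second moment. Averaged projected SGD on this convex problem therefore has expected excess risk $O(R/\sqrt{n'})$. This is at most $\varepsilon/8$ for a large constant $n'$.

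Test error is at most logistic risk divided by $\log2$. The expected test error is therefore at most $\varepsilon/(4\log2)+\varepsilon/4+o(1)$, which is below $\varepsilon$ for large $d$. ∎

### E.2 Proof of Theorem 4

Let $\mathcal V$ be the span of $V$. For an orthonormal $s$-frame $U$ in $\mathbb R^d$, let $P_U^\perp$ be the projection onto its orthogonal complement. A round started from $U$ has the tensors

$$T^{U}_{\ell,c,Q}=(P_U^\perp)^{\otimes\ell}\,\mathbb E\big[\mathbb 1\{y=c,\ U^\top x\in Q\}\,\mathrm{He}_\ell(x)\big]\big/\sqrt{\ell!},$$

where $Q$ ranges over the cells. By Bessel's inequality,

$$\|T^U_{\ell,c,Q}-T^{U'}_{\ell,c,Q}\|\le O(\|U-U'\|)+\mathbb P\big(U^\top x\text{ and }U'^\top x\text{ lie in different cells}\big)^{1/2}. \tag{12}$$

The right side tends to zero with $\|U-U'\|$, uniformly in $d$.

**A uniform signal.** Let $U$ be an $s$-frame in $\mathcal V$, with $s<r$. The grids are nested and generate the Borel sets. By the leap assumption and martingale convergence, some $T^U_{\ell,c,Q}$ with $\ell\le L$ is nonzero at some resolution $b$. The same then holds at every larger $b$.

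By Eq. (12), the frames for which this holds at a given $b$ form an open set. The set of all frames in $\mathcal V$ is compact. So for every large $b$ there is $\lambda>0$, independent of $d$, such that every such frame satisfies

$$\max_{\ell\le L}\sum_{c,Q}\|T^U_{\ell,c,Q}\|^2\ge2\lambda .$$

**Induction over rounds.** Suppose that, with probability $1-o(1)$, the current frame $\hat U$ is within $o(1)$ of a frame $U$ in $\mathcal V$. Condition on such a $\hat U$.

The new input $x'=P_{\hat U}^\perp x$ is a standard Gaussian in dimension $d-s$, and it is independent of $\hat U^\top x$. The law of the new label given $x'$ depends only on $V^\top x'$. So the new problem is a multi-index problem with at most $r$ attributes and boundedly many classes. By Eq. (12), some degree $\ell\le L$ has $\Lambda\ge\lambda$.

Let $\mathcal W=P_{\hat U}^\perp(\mathcal V\cap U^\perp)$. A unit vector $e\in\hat U^\perp$ that is orthogonal to $\mathcal W$ is also orthogonal to $\mathcal V\cap U^\perp$. That subspace supports every $T^U_{\ell,c,Q}$. Hence $\|T^{\hat U}_{\ell,c,Q}[e]\|=o(1)$ by Eq. (12). So item 4 of Lemma 4 applies with $\theta=o(1)$.

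In each run, the decrease of $\mathbb D/(2\beta\gamma)$ equals $F(u_{t^*})+o(1)$ with probability $1-o(1)$. This follows by integrating Eq. (7) along a geodesic, and using Proposition 1 and $F(u_0)=o(1)$.

Fix $\delta_0>0$. By item 3 of Lemma 4, with probability at least $1-\delta_0-o(1)$, the selected run has $F(u_{t^*})\ge\varkappa/2$. Since $F\le\Lambda\sum_jc_j$, the selected degree then has $\Lambda\ge\lambda'$ for a constant $\lambda'>0$.

Apply item 4 to each of the at most $L$ degrees with $\Lambda\ge\lambda'$. With probability $1-o(1)$, all of their neurons end within $o(1)$ of $\mathcal W$, and hence within $o(1)$ of $\mathcal V$. The selected neuron is one of these, and it is orthogonal to $\hat U$ by construction. Since $\delta_0$ is arbitrary, the induction hypothesis holds for the enlarged frame.

After $r$ rounds, $\hat U$ is within $o(1)$ of an orthonormal basis of $\mathcal V$ with probability $1-o(1)$. There are $rL$ runs in total, and each uses $\tilde O(d^{\max(L,2)/2})$ labels. ∎

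**Remark (agreement with the generative leap).** Damian et al. (2025) build a chain $0=S_0\subset S_1\subset\dots$ ending at $\mathbb R^r$. Step $i$ adds the support of the first nonzero conditional Hermite tensor given $(y,P_{S_i}z)$, of order $\ell_i$ say. Their exponent is $\max_i\ell_i$, which is clearly at most our $L$.

Conversely, given a proper subspace $S$, choose $i$ with $S_i\subseteq S$ and $S_{i+1}\not\subseteq S$. Expand the order-$\ell_i$ Hermite tensor on $S_i^\perp$ into products of Hermite tensors on $S\cap S_i^\perp$ and on $S^\perp$. Some product of positive order on $S^\perp$ must have a nonzero conditional mean. By the tower property, our condition then holds for $S$ at an order of at most $\ell_i$.
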